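# Wasted Capacity in Symmetric Equilibria of a Smallest-Request-First Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much capacity is left unused in Lee's resource allocation game, where requests are granted smallest first and all or nothing. We consider $n$ players with i.i.d. continuous demands, who do not over-request, and a scarce capacity of order $n$. Let $\xi$ be the limiting max-min fair cap on a share. We assume that some demands fall below the equal share and that the marginal cost of a request at $\xi$ is less than one. Our results hold along every sequence of exact symmetric equilibria. If demands are bounded or requests are costly, the expected waste is an explicit constant times $\sqrt n$. If demands are unbounded and requests are free, it is $o(\sqrt n)$, and we find its exact asymptotics for regularly and rapidly varying tails. For a power-law tail of index $\alpha>2$ it has order $n^{(\alpha-2)/(2\alpha-2)}(\ln n)^{-\alpha/(2\alpha-2)}$. For $\alpha\le2$ it is asymptotic to $(\xi/4)\ln n$. We prove that no demand distribution satisfying our assumptions gives an asymptotically smaller waste than $(\xi/4)\ln n$.

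## I. Introduction

Serving small requests first is a simple way to share a limited resource. When request sizes are exogenous, the rule has been studied by Coffman, Flatto and Weber [1] and by Bruss and Robertson [2]. When players choose their requests, it becomes a game. Brams and Taylor [3] used such a rule to induce equal division in the divide-the-dollar game; see also [4]. Those games have complete information.

Lee [5] introduced a version with private demands. For many players, his first-order analysis gives a strategy that caps every request at a common level, and a probability of success that drops from one to zero at that level. His second-order analysis constructs approximate equilibria from a Gaussian model. It includes a chattering regime, in which different requests earn the same payoff. His examples with exponential and Lomax demands behave quite differently from each other. The amount of resource that the players fail to collect is not studied there, and we know of no other work that studies it.

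In this paper we ask how large this waste is, and how it depends on the demand distribution. We work with exact symmetric equilibria of the finite game, under Assumptions 1 and 2 below. The contributions are as follows.

- We find the limiting probability of success. It is not a step function. When requests are free, a request $x$ between the cap $\xi$ and the largest demand succeeds with limiting probability $\xi/x$.
- For bounded demands or costly requests, we find the constant in a square-root law for the waste.
- For unbounded demands and free requests, the square-root law fails. We obtain the exact asymptotics for regularly and rapidly varying tails. This is the main result. Among power laws, heavier tails give a smaller order of waste until the tail index reaches two.
- We prove the lower bound $(\xi/4-o(1))\ln n$ without any condition on the tail. It is attained by every power law of index at most two.

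Several ideas come from elsewhere. Undercutting rules out atoms as in Varian's model of sales [6]. Indifference between a safe small gain and a risky large one underlies the price dispersion models of Prescott [7] and Dana [8]. There the aggregate uncertainty is given, whereas here it is generated by the players' own requests. The square-root law resembles the Halfin–Whitt regime [9], which also arises endogenously in some queueing games [10, Sec. 6.3]. Tail indices govern equilibrium markups in [11], through the maximum of $n$ taste shocks. Here they act through a moderate deviation of the total load, which we estimate by the tilting method of Cramér and of Bahadur and Rao [12].

The rest of the paper is arranged as follows. Section II describes the game. Sections III and IV give the first-order and Gaussian limits. Section V treats unbounded demands with free requests. Section VI contains examples and Section VII concludes. The proofs are in two appendices.

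## II. The $n$-player Resource Allocation Game

A controller has $c_n$ units of resource and there are $n\ge2$ players. Player $i$ privately observes a demand $V_i$ and makes a request $X_i$. Requests are examined in increasing order, with ties ordered uniformly at random. A request is granted in full if it fits in the remaining capacity, and is rejected otherwise. The payoff is $\min\{X_i,V_i\}-\psi(X_i)$ if the request is granted, and $-\psi(X_i)$ if it is not.

**Assumption 1.** The demands are i.i.d. copies of a non-negative random variable $V$ with a continuous distribution function $F$. Moreover $c_n/n\to c$, where $0<c<\mathsf EV\le\infty$ and $F(c)>0$.

Write $\bar F=1-F$ and $\bar v=\sup\{v:\bar F(v)>0\}\le\infty$. Define $\xi\in[c,\bar v)$ and $\sigma>0$ by
$$\mathsf E\min\{V,\xi\}=c,\qquad \sigma^2=\operatorname{Var}\min\{V,\xi\}.\tag{1}$$
Thus $\xi$ is the cap of the limiting max-min fair allocation. It is denoted by $\hat\xi$ in [5].

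**Assumption 2.** The cost $\psi$ is convex, non-decreasing and differentiable on $[0,\infty)$, with $\psi(0)=0$ and $\psi'(\xi)<1$.

The last condition says that requests are limited by capacity rather than by cost. Requests are *free* if $\psi\equiv0$, and *costly* otherwise.

### A. Conditional Expected Payoffs

A strategy is a joint law of $(V,X)$ with $V\sim F$ and $0\le X\le\min\{V,c_n\}$. This allows pure and randomized strategies. As in [5], players do not over-request. Doing so is never a profitable deviation.

Suppose that players $2,\dots,n$ use a common strategy. Let $G$ be the distribution function of $X$, let $\bar G=1-G$, and let $\bar x$ be the largest point of the support of $G$. Let $r(x)$ be the probability that a request $x$ of player 1 is granted. Define
$$p(x)=xr(x)-\psi(x),\qquad U(v)=\sup_{0\le x\le v}p(x),\tag{2}$$
$$L(x)=\sum_{j=2}^nX_j\,\mathbb I(X_j\le x).\tag{3}$$
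In the language of [5], $U(v)$ is the record high of the payoff on $[0,v]$.

### B. Equilibrium Strategies

A strategy is a *symmetric equilibrium* if $p(X)=U(V)$ almost surely. The next proposition follows from a routine argument for discontinuous games, in the spirit of [13]. We include it only to show that our theorems are not vacuous.

**Proposition 3.** A symmetric equilibrium exists for every $n$.

Let $S_n=X_1+\dots+X_n$. We study the *waste* $W_n$, which is the capacity left after all grants, and the probability
$$\rho_n=\Pr(S_n\le c_n)$$
that every player is served. Call $t$ a *contact point* if $\bar G(t)=\bar F(t)$. At such a point, almost every player with a demand above $t$ requests more than $t$.

**Lemma 4.** Every symmetric equilibrium has the following properties.

1. $G$ has no atom above $c_n/n$. The function $r$ is non-increasing, and
$$r(x)=\Pr(x+L(x)\le c_n).\tag{4}$$
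2. $U$ is non-decreasing and 1-Lipschitz, and $U(v)/v$ is non-increasing. Moreover, $p=U$ on the support of $G$.
3. $\bar G\le\bar F$. If $U(x)<U(y)$, then $[x,y)$ contains a contact point.
4. $\mathsf EW_n=A_n+B_n$, where $B_n=\mathsf E(c_n-S_n)^+$ and
$$A_n=n\int\!\!\int_0^x\Pr\big(0<x+L(x)-c_n\le t\big)\,dt\,dG(x).\tag{5}$$
For any $K$, the part of (5) with $x\le K$ is at most $K$.

The term $A_n$ is the waste when some request is rejected, and $B_n$ is the waste when none is. Both results above are proved in Appendix A.

From now on we fix an arbitrary sequence of symmetric equilibria, one for each $n$. We suppress $n$ in $X,G,r,p,U$ and $\bar x$. We write $a_n\sim a_n'$ if the ratio tends to one, and $a_n\asymp a_n'$ if it is bounded away from zero and infinity.

## III. First-order Equilibrium Analysis

In this section we show that exact equilibria converge to the capped strategy of [5]. Let $P^*=\xi-\psi(\xi)$, which is positive.

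**Proposition 5.** Under Assumptions 1 and 2, $X-\min\{V,\xi\}\to0$ in probability, and $U(v)\to P^*$ for every finite $v\in[\xi,\bar v]$. For large $n$, $r(\bar x)\ge P^*/(2c_n)$.

The proof is in Appendix A. The fraction of players who request noticeably more than $\xi$ thus vanishes. We shall see that these few players determine the waste.

## IV. Gaussian Equilibrium Analysis

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For finite $x\in(\xi,\bar v]$ define
$$r^\infty(x)=\min_{\xi\le y\le x}\frac{P^*+\psi(y)}{y},\qquad \rho^\infty=\inf_x r^\infty(x).\tag{6}$$
By Assumption 2, $0<r^\infty(x)<1$. We have $\rho^\infty=0$ if and only if requests are free and $\bar v=\infty$.

**Theorem 6.** Suppose that Assumptions 1 and 2 hold.

1. $r(x)\to r^\infty(x)$ for every finite $x\in(\xi,\bar v]$.
2. For finite $x<y$ in $(\xi,\bar v]$,
$$\sqrt n\,\mathsf E[X;\,x<X\le y]\to\sigma\big[\Phi^{-1}(r^\infty(x))-\Phi^{-1}(r^\infty(y))\big].$$
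3. If demands are bounded or requests are costly, then $\rho_n\to\rho^\infty$. With $\beta=\Phi^{-1}(\rho^\infty)$,
$$\mathsf EW_n\sim\sigma\big(\phi(\beta)+\beta\Phi(\beta)\big)\sqrt n.\tag{7}$$

The proof is in Appendix A. For free requests, $r^\infty(x)=\xi/x$. If demands are also bounded, the probability that everybody is served tends to $\xi/\bar v$. Statement 2 describes the exact counterpart of Lee's chattering regime. The requests in a fixed interval above the cap carry a total expected load of order at most $\sqrt n$.

## V. Equilibrium Analysis Beyond the Gaussian Regime

In this section we treat the remaining case $\rho^\infty=0$, in which the constant in (7) degenerates. We begin with bounds that need no condition on the tail.

**Theorem 7.** Under Assumptions 1 and 2,
$$\liminf_{n\to\infty}\frac{\mathsf EW_n}{\ln n}\ge\frac\xi4 .$$
If requests are free and $\bar v=\infty$, then $\rho_n\to0$ and $\mathsf EW_n=o(\sqrt n)$.

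We say that $F$ has *tail index* $\alpha\in(0,\infty]$ if $\bar v=\infty$ and $\bar F(sv)/\bar F(v)\to s^{-\alpha}$ as $v\to\infty$, for every $s>1$. Here $s^{-\infty}=0$. Exponential, Weibull and lognormal demands have index $\infty$.

For $\alpha>1$, let $b_n$ be the largest root of
$$q(b)=\frac{\sigma}{\sqrt n},\qquad\text{where } q(v)=v\bar F(v)\sqrt{2\ln v}.\tag{8}$$
Since $q$ is continuous, positive on $(1,\infty)$ and tends to zero, this root exists for large $n$ and $b_n\to\infty$. Put $\kappa_\alpha=(\alpha e)^{-1/(\alpha-1)}$ and $\kappa_\infty=1$. The following theorem is the main result of this paper.

**Theorem 8.** Suppose that Assumption 1 holds and that requests are free.

1. If $\liminf_{v\to\infty}v^2(\ln v)\bar F(v)>0$, then
$$\mathsf EW_n\sim\frac\xi4\ln n,\qquad \rho_n\asymp\sqrt{\frac{\ln n}{n}}.$$
2. If $F$ has tail index $\alpha\in(1,\infty]$, then
$$\mathsf EW_n\sim\kappa_\alpha\,\xi\,n\bar F(b_n)+\frac\xi4\ln n.\tag{9}$$
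If $\alpha>2$, then also $\rho_n\sim\kappa_\alpha\xi/b_n$.

Both theorems are proved in Appendix B. Statement 1 covers every tail index below two, so the two statements together cover all tail indices. For a power law, (8) gives $b_n^{\alpha-1}\asymp\sqrt{n\ln n}$ when $\alpha>1$. We obtain a phase transition.

**Corollary 9.** Suppose that Assumption 1 holds, requests are free, and $\bar F(v)\sim av^{-\alpha}$ for some $a,\alpha>0$. Then
$$\mathsf EW_n\asymp n^{\frac{\alpha-2}{2\alpha-2}}(\ln n)^{-\frac{\alpha}{2\alpha-2}}\ \text{ if }\alpha>2,\qquad \mathsf EW_n\sim\frac\xi4\ln n\ \text{ if }\alpha\le2.$$

**Remark 10.** The following picture is not part of the proofs. Whenever spare capacity is likely, players with large demands gamble for it. They do so until a request $x$ succeeds with probability only $\xi/x$. With a light tail, there are too few such players beyond the scale $b_n$, and the capacity that they fail to chase gives the first term of (9). With a heavy tail, gambling continues up to $x\approx\sqrt n$. The first rejected request then has density $\xi/x^2$ and leaves $x/2$ units unused on average. This gives $(\xi/2)\ln\sqrt n$.

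**Remark 11.** The growth of the waste is due to strategic play. Choose $t$ with $\mathsf E[V;V\le t]>c$. If all players request their demands, then some request of size at most $t$ is rejected, except with exponentially small probability. The expected waste is then at most $t+o(1)$. Also $\mathsf E\min\{c_n,\sum_iV_i\}=c_n-o(1)$. For free requests, $\mathsf EW_n$ is therefore the equilibrium loss of total payoff, up to $o(1)$.

## VI. Numerical Examples

We evaluate the limits for four demand distributions of mean one, with $c=3/4$. The entries are leading terms computed from Theorems 6 and 8. They are not simulation results, and the logarithmic factors may make convergence slow.

| $\bar F(v)$ | $\psi(x)$ | $\xi$ | $\sigma^2$ | $\rho_n$ | $\mathsf EW_n$ |
|---|---|---|---|---|---|
| $(1-v/2)^+$ | $0$ | $1$ | $5/48$ | $1/2$ | $0.129\sqrt n$ |
| $e^{-v}$ | $x/10$ | $\ln4$ | $\frac{15}{16}-\ln2$ | $1/10$ | $0.0234\sqrt n$ |
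| $e^{-v}$ | $0$ | $\ln4$ | $\frac{15}{16}-\ln2$ | $2.77/\ln n$ | $0.969\sqrt n/(\ln n\sqrt{\ln\ln n})$ |
| $(1+v/2)^{-3}$ | $0$ | $2$ | $7/16$ | $0.239(n\ln n)^{-1/4}$ | $0.224\,n^{1/4}(\ln n)^{-3/4}$ |
| $(1+v)^{-2}$ | $0$ | $3$ | $4\ln2-\frac{33}{16}$ | order $\sqrt{\ln n/n}$ | $0.75\ln n$ |

The second and third rows show that charging for requests can raise the order of the waste.

## VII. Conclusions

In this paper we have analyzed the waste in symmetric equilibria of the smallest-request-first game, under Assumptions 1 and 2. It has order $\sqrt n$ exactly when demands are bounded or requests are costly. Otherwise it depends on the tail of the demand distribution, and it reaches its least possible asymptotic value $(\xi/4)\ln n$ for power laws of index at most two.

We have not treated asymmetric equilibria, or the critical capacity $c=\mathsf EV$. It would be interesting to know whether the logarithmic lower bound holds for asymmetric equilibria.

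## Appendix A. Proof of Proposition 3, Lemma 4, Proposition 5 and Theorem 6

Let $L(x^-)$ be the sum of the opponents' requests strictly below $x$, and let $r^-(x)=\Pr(x+L(x^-)\le c_n)$. For any strategy and any $y<x$,
$$\Pr(x+L(x)\le c_n)\le r(x)\le r^-(x)\le r(y).\tag{10}$$
The last inequality holds because $y+L(y)\le x+L(x^-)$. In particular, $r$ is non-increasing.

*Proof of Proposition 3.* We use Fan's inequality [14]. It concerns a real function $\varphi(\nu,\mu)$ on a non-empty compact convex subset of a Hausdorff topological vector space. If $\varphi$ is concave in $\nu$, lower semicontinuous in $\mu$, and satisfies $\varphi(\mu,\mu)\le0$, then some $\mu$ has $\varphi(\nu,\mu)\le0$ for all $\nu$.

The set of strategies is convex and weakly compact. Let $\pi(\mu)$ be a player's expected payoff when everybody uses $\mu$. The total amount granted is $\max_k s_k\mathbb I(s_k\le c_n)$, where $s_k$ is the sum of the $k$ smallest requests. This is upper semicontinuous in the requests, so $\pi$ is upper semicontinuous.

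Let $X'$ be the request under $\nu$, let the opponents use $\mu$, and set
$$\varphi(\nu,\mu)=\mathsf E\big[X'\mathbb I(X'+L(X')<c_n)-\psi(X')\big]-\pi(\mu).$$
The inequality in the indicator defines an open set of request vectors. Hence $\varphi$ is lower semicontinuous in $\mu$. It is affine in $\nu$, and $\varphi(\mu,\mu)\le0$ by (10). Take $\mu$ from Fan's inequality.

If a request $X'>0$ is granted, then $(1-\epsilon)X'$ satisfies the strict inequality and costs no more. Letting $\epsilon\to0$ gives $\mathsf Ep(X')\le\pi(\mu)=\mathsf Ep(X)$ for every $\nu$. Since $r$ is non-increasing, the supremum in (2) may be taken over rational $x\le\min\{v,c_n\}$. Thus measurable near-best responses exist, and $\mathsf Ep(X)\ge\mathsf EU(V)$. As $p(X)\le U(V)$, equality holds almost surely. ∎

*Proof of Lemma 4.* Suppose that $x>c_n/n$ is an atom. With positive probability all opponents request $x$ and player 1 comes last. Hence $r(x)<r^-(x)$. By (10), $p(y)>p(x)$ for $y$ slightly below $x$, which contradicts equilibrium. So above $c_n/n$ the first three terms of (10) coincide. For $x\le c_n/n$ they all equal one. This proves Statement 1.

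By convexity of $\psi$, the function $p(x)/x=r(x)-\psi(x)/x$ is non-increasing. It follows that $U(v')\le(v'/v)U(v)$ for $v'\ge v>0$. Since $0\le U(v)\le v$, the function $U$ is 1-Lipschitz. In equilibrium $p(X)\le U(X)\le U(V)=p(X)$, so
$$p(X)=U(X)=U(V)\quad\text{almost surely}.\tag{11}$$
The function $r=r^-$ is left-continuous and non-increasing, so $p$ is upper semicontinuous. The set $\{p\ge U\}$ is therefore closed, and it contains the support of $G$. This proves Statement 2.

The inequality $\bar G\le\bar F$ follows from $X\le V$. If $U(x)<U(y)$, let $t\in[x,y)$ be the largest point with $U(t)=U(x)$. Then $\{U>U(x)\}=(t,\infty)$, and (11) gives $\bar G(t)=\bar F(t)$. This proves Statement 3.

If $S_n>c_n$, the smallest rejected request exceeds $c_n/n$, so almost surely only one player makes it. Player 1, with request $x$, is that player exactly when $D=x+L(x)-c_n$ lies in $(0,x]$. In that case
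$$W_n=x-D=\int_0^x\mathbb I(D\le t)\,dt<x.$$
Summing over players proves Statement 4. ∎

*Proof of Proposition 5.* Put $\eta=\min\{V,\xi\}$ and $u(x)=x-\psi(x)$. For $x<\xi$ we have $\mathsf E\min\{V,x\}<c$, so Chebyshev's inequality and (4) give $r(x)\to1$. Since $r$ is monotone, there are $\epsilon_n\to0$ such that
$$\Delta(v):=U(v)-u(\min\{v,\xi\})+\epsilon_n\ge0\quad\text{for all }v.$$
On $[0,\xi]$ the slope of $u$ is at least $1-\psi'(\xi)>0$. Since $u(X)\ge U(V)$, we get
$$X\ge\eta-O(\epsilon_n),\qquad \psi(X)\ge\psi(\eta)-O(\epsilon_n).\tag{12}$$

The expected amount granted to one player is $\mathsf E[U(V)+\psi(X)]\le c_n/n$. Together with (1) and (12), this gives $\mathsf E\Delta(V)\to0$. For $\xi\le v<\bar v$, monotonicity gives $\Delta(v)\bar F(v)\le\mathsf E\Delta(V)$. Hence $U(v)\to P^*$. The Lipschitz property extends this to a finite $\bar v$.

By (12), $\bar x\ge\xi-o(1)$. Thus $r(\bar x)\ge U(\bar x)/\bar x\ge P^*/(2c_n)$ for large $n$. On the other hand,
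$$r(\bar x)\le\Pr\Big(\sum_{j\ge2}\min\{X_j,\xi+1\}\le c_n\Big).$$
Hoeffding's inequality now forces $\limsup\mathsf E\min\{X,\xi+1\}\le c=\mathsf E\eta$. By (12), $\min\{X,\xi+1\}-\eta\to0$ in $L^1$. ∎

*Proof of Theorem 6.* Fix a finite $x\in(\xi,\bar v]$. The bounded variables $X\mathbb I(X\le x)$ converge in distribution to $\eta$. Put $w_n(x)=(c_n-\mathsf EL(x))/(\sigma\sqrt n)$. The central limit theorem gives, uniformly in $t$,
$$\Pr(L(x)\le c_n-t)=\Phi\Big(w_n(x)-\frac{t}{\sigma\sqrt n}\Big)+o(1).\tag{13}$$

For $\xi\le y\le x$ we have $r(x)\le r(y)\le(U(y)+\psi(y))/y$. Hence $\limsup r(x)\le r^\infty(x)$.

For the reverse inequality, let $x'$ be the largest support point of $G$ in $[0,x]$. Proposition 5 gives $x'\ge\xi-o(1)$, so
$$r(x')=\frac{U(x')+\psi(x')}{x'}\ge r^\infty(x)-o(1).$$
Since $L(x')=L(x)$ almost surely, (13) gives $r(x')-r(x)\to0$. This proves Statement 1. It also shows that $w_n(x)\to\Phi^{-1}(r^\infty(x))$, which proves Statement 2.

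Now let $\rho^\infty>0$. Since $\bar x$ is a support point, the same argument gives $r(\bar x)\ge\rho^\infty-o(1)$. For every fixed $x$ as above, (13) gives
$$r(\bar x)\le\Pr(L(x)\le c_n-\bar x)=\Phi\Big(\Phi^{-1}(r^\infty(x))-\frac{\bar x}{\sigma\sqrt n}\Big)+o(1).$$
Letting $x\uparrow\bar v$, we obtain $r(\bar x)\to\rho^\infty$ and $\bar x=o(\sqrt n)$.

Fix $x_0\in(\xi,\bar v)$ and put $m=(n-1)\mathsf E[X;X>x_0]$. Then $L(\bar x)$ has mean $c_n+m+O(\sqrt n)$ and variance at most $nx_0^2+\bar xm$. As $\Pr(L(\bar x)\le c_n)$ is bounded away from zero, Chebyshev's inequality gives $m=O(\sqrt n+\sqrt{\bar xm})$. Hence $m=O(\sqrt n)$, and
$$\mathsf E[X^2;X>x_0]\le\frac{\bar xm}{n-1}\to0.$$

Lindeberg's theorem therefore applies to $L(\bar x)$ and to $S_n$. Since $r(\bar x)\to\Phi(\beta)$, the variable $(c_n-S_n)/(\sigma\sqrt n)$ converges to a normal variable with mean $\beta$ and variance one. Its second moments are bounded. Hence $\rho_n\to\Phi(\beta)$, and $B_n$ is asymptotic to the right side of (7). Finally, $A_n\le\bar x=o(\sqrt n)$. ∎

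## Appendix B. Proof of Theorem 7 and Theorem 8

When $\rho^\infty>0$, Theorem 7 follows from Theorem 6. In this appendix we therefore assume that $\psi\equiv0$ and $\bar v=\infty$. All inequalities are for large $n$. We first prove three lemmas.

### A. Lower tails of the load

We use the Berry–Esseen theorem [15]. For $m$ i.i.d. variables with variance $\varsigma^2$ and third absolute central moment $\gamma$, the distribution function of the standardized sum differs from $\Phi$ by at most $C\gamma/(\varsigma^3\sqrt m)$, where $C$ is an absolute constant.

**Lemma 12.** Let $Y=Y_n\ge0$ be bounded for each $n$ and converge in distribution to $\min\{V,\xi\}$, with $Y^2$ uniformly integrable. Let $L$ be a sum of $n-1$ independent copies of $Y$. Suppose that $a=a_n$ is such that $r=\Pr(L\le a)$ satisfies $n^{-2}\le r\to0$. Put
$$\theta=\frac{\sqrt{2\ln(1/r)}}{\sigma\sqrt n},\qquad \Lambda(\lambda)=\lambda a+(n-1)\ln\mathsf Ee^{-\lambda Y}.$$
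Then $\Lambda$ has a unique minimizer $\lambda^*\sim\theta$ on $[0,\infty)$. With $I=-\Lambda(\lambda^*)$, we have $I\to\infty$ and
$$r\sim e^{-I}/\sqrt{4\pi I}.\tag{14}$$
For each fixed $C$, uniformly in $|t|\le C/\theta$,
$$\Pr(L\le a+t)\sim re^{\theta t},\qquad \mathsf E(a+t-L)^+\sim re^{\theta t}/\theta,\tag{15}$$
and, if $t\ge0$,
$$\Pr(a<L\le a+t)=r\big[(1+o(1))(e^{\theta t}-1)+O(\theta(1+\mathsf EY^3))\big].\tag{16}$$

*Proof.* Let $\mathsf E_\lambda$ refer to the tilted law, under which each copy of $Y$ has density proportional to $e^{-\lambda Y}$ with respect to its original law. By uniform integrability, the tilted variance tends to $\sigma^2$ uniformly in $0\le\lambda\le n^{-1/4}$. On this interval, $\Lambda''\sim n\sigma^2$.

Write $\Lambda'(0)=a-\mathsf EL=-w\sigma\sqrt n$. Since $r\to0$, Lindeberg's theorem gives $w\to+\infty$. The Chernoff bound $r\le e^{\Lambda(\lambda)}$ at $\lambda=\sqrt{\ln n}/(\sigma\sqrt n)$ gives $-2\ln n\le-w\sqrt{\ln n}+\ln n$. Thus $w\le3\sqrt{\ln n}$. It follows that the strictly convex function $\Lambda$ has its minimum at $\lambda^*\sim w/(\sigma\sqrt n)$, and that $I\sim w^2/2$.

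Take $\lambda=\lambda^*$. Under the tilted law, $D=L-a$ has mean zero and variance $s^2\sim n\sigma^2$, so $\lambda s\sim w$. Put $\gamma=1+\mathsf E[Y^3e^{-\lambda Y}]$. The Berry–Esseen error for $D$ is $O(\gamma/\sqrt n)$. Since $\lambda Y^3e^{-\lambda Y}\le Y^2\min\{1,\lambda Y\}$, uniform integrability gives $\lambda\gamma\to0$.

We have $\mathsf Eh(D)=e^{-I}\mathsf E_\lambda[e^{\lambda D}h(D)]$. If $e^{\lambda u}h(u)$ has total variation $O(1)$, integration by parts yields
$$\mathsf Eh(D)=\frac{e^{-I}}{\lambda s\sqrt{2\pi}}\Big[\int\lambda e^{\lambda u}h(u)e^{-u^2/(2s^2)}\,du+O(\lambda\gamma)\Big].$$
Apply this to $h(u)=\mathbb I(u\le t)$, to $h(u)=\lambda(t-u)^+$, and to $h(u)=\mathbb I(0<u\le t)$. In each case the variation is at most $2e^{\lambda t}$. Since $\lambda s\to\infty$, the three integrals are asymptotic to $e^{\lambda t}$, $e^{\lambda t}$ and $e^{\lambda t}-1$, uniformly when $\lambda t$ is bounded.

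The first choice with $t=0$ gives (14). Hence $\ln(1/r)\sim w^2/2$ and $\lambda^*\sim\theta$. Then (15) and (16) follow. ∎

Lemma 12 holds for arbitrary sequences. It therefore holds uniformly over any family that satisfies its hypotheses uniformly.

### B. The probability of success of large requests

By Proposition 5 and Theorem 6, we have $\bar x\to\infty$. Moreover, any $K=K_n\to\infty$ that grows slowly enough satisfies
$$Kr(K)\to\xi,\quad U(K)\to\xi,\quad \mathsf E[X^2;\xi+1<X\le K]\to0,\quad K\le\min\{\bar x,\ln\ln n\}.\tag{17}$$
Fix such a sequence. When $b_n$ is defined, we also take $K=o(b_n)$.

On $[K,\bar x]$ we have $\xi/(2c_n)\le r(x)\le r(K)\to0$, and $G$ has no atoms. On this interval define a non-decreasing function $\theta$ and a measure $H$ by
$$\theta(x)=\frac{\sqrt{2\ln(1/r(x))}}{\sigma\sqrt n},\qquad H(dx)=n\big(1-e^{-x\theta(x)}\big)\,dG(x).$$
Put $\bar\theta=\theta(\bar x)$ and $d=\sqrt{n/\ln n}$. Then $\bar\theta=O(1/d)$ and $\bar\theta\sqrt n\to\infty$.

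By Statement 2 of Lemma 4,
$$r(x)/r(y)\le y/x\quad\text{if }x\le y\text{ and }y\text{ is a support point of }G.\tag{18}$$

**Lemma 13.** We have $\mathsf E[X^2;X>\xi+1]\to0$ and $\bar x\bar\theta\le4$. Uniformly in $K\le x\le y\le\bar x$,
$$\ln\frac{r(x)}{r(y)}=(1+o(1))\Big(H(x,y]+\int_x^y\theta(t)\,dt\Big)+o(1),\tag{19}$$
$$H(x,y]\le(1+o(1))\ln(y/x)+o(1),\tag{20}$$
$$\bar G(x)\le\frac{10}{nx\theta(x)}.\tag{21}$$

*Proof.* Put $z_0=\sigma\sqrt n\,\theta(K)$, which tends to infinity. Let $x^*$ be the largest $x\in[K,\bar x]$ with
$$\mathsf E[X^2;K<X\le x]\le1/z_0.$$
We first work on $[K,x^*]$, and then show that $x^*=\bar x$.

By (17), Lemma 12 applies uniformly in $x\in[K,x^*]$, with $Y=X\mathbb I(X\le x)$ and $a=c_n-x$. Denote the resulting quantities by $\Lambda_x$, $\lambda_x$ and $I(x)$. For $x<y$, the minimizing properties give
$$(\Lambda_x-\Lambda_y)(\lambda_x)\le I(y)-I(x)\le(\Lambda_x-\Lambda_y)(\lambda_y).$$
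The Laplace transforms of the summands tend to one uniformly for $\lambda\le n^{-1/4}$. Hence
$$(\Lambda_x-\Lambda_y)(\lambda)=\lambda(y-x)+(1+o(1))\,n\,\mathsf E[1-e^{-\lambda X};x<X\le y].$$

For fixed $n$, the minimizer $\lambda_x$ is continuous in $x$, because $G$ has no atoms here. Sum the two bounds over a partition of $[x,y]$ and let its mesh tend to zero. Since $\lambda_t\sim\theta(t)$ uniformly, we obtain
$$I(y)-I(x)=(1+o(1))\Big(H(x,y]+\int_x^y\theta(t)\,dt\Big).$$
Also $0\le\ln(I(y)/I(x))\le(I(y)-I(x))/I(x)$, and $I(x)\to\infty$. Thus (14) gives (19) on $[K,x^*]$.

Let $y\le x^*$ be a support point and let $K\le x\le y\le2x$. By (18) and (19),
$$H(x,y]+(y-x)\theta(x)\le1,\qquad \theta(y)\le2\theta(x).\tag{22}$$
Taking $x=y/2$ shows that $y\theta(y)\le4$ if $y\ge2K$. If $y<2K$, the same bound holds because $K\bar\theta\to0$.

On $[0,4]$ we have $1-e^{-u}\ge u/5$. Apply (22) to the largest support point in $(x,\min\{2x,x^*\}]$, if there is one. We get
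$$\Pr(x<X\le\min\{2x,x^*\})\le\frac5{nx\theta(x)}.\tag{23}$$
All support points in $[K,x^*]$ are at most $4/\theta(K)$. Summing (23) over $x=2^jK\le4/\theta(K)$ gives
$$\mathsf E[X^2;K<X\le x^*]\le\frac{160}{n\theta(K)^2}=\frac{160\sigma^2}{z_0^2}<\frac1{z_0}.$$
The function $x\mapsto\mathsf E[X^2;K<X\le x]$ is continuous. The maximality of $x^*$ thus forces $x^*=\bar x$.

This proves the first two assertions and (19). Summing (23) over $x,2x,4x,\dots$ gives (21). Applying (18) and (19) to the largest support point in $(x,y]$ gives (20). ∎

### C. The two parts of the waste

Define
$$g(u)=\frac{e^u-1-u}{u(1-e^{-u})}.$$
Then $\frac12\le g(u)\le\frac12e^{2u}$ for $u>0$.

**Lemma 14.** We have
$$\bar x\bar\theta\to1,\qquad \rho_n\sim e\,r(\bar x),\qquad B_n\sim\rho_n/\bar\theta\sim e\,U(\bar x),\tag{24}$$
$$A_n=(1+o(1))\int_K^{\bar x}U(x)\,g(x\theta(x))\,H(dx)+O(K).\tag{25}$$

*Proof.* There is no contact point in $[\bar x,\infty)$, because $\bar G=0<\bar F$ there. By Lemma 4, $\bar x$ maximizes $p$ on $[0,\infty)$. For every fixed $s>0$, (15) gives
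$$p(\bar x)\ge p(s\bar x)\ge s\bar x\Pr(L(\bar x)\le c_n-s\bar x)\sim p(\bar x)\,se^{(1-s)\bar x\bar\theta}.$$
Every limit point $u$ of $\bar x\bar\theta$ therefore satisfies $se^{(1-s)u}\le1$ for all $s>0$. Equality holds at $s=1$, so differentiation gives $u=1$.

Now $S_n=X_1+L(\bar x)$, and $\bar\theta X_1\to0$ in probability. Condition on $X_1$ and apply (15) with $a=c_n-\bar x$ and $t=\bar x-X_1$. This proves (24).

For $x\ge K$ we have
$$1+\mathsf E[X^3;X\le x]\le1+(\xi+1)^3+x\,\mathsf E[X^2;X>\xi+1]=o(x)$$
uniformly. Put $u=x\theta(x)$ and integrate (16) over $t\in[0,x]$. The inner integral in (5) equals
$$r(x)\Big[(1+o(1))\frac{e^u-1-u}{\theta(x)}+o(x^2\theta(x))\Big].$$
The error term is negligible, since $e^u-1-u\ge u^2/2$. As $xr(x)=U(x)$ on the support, we obtain (25). ∎

### D. Proof of the theorems

*Proof of Theorem 7.* By (24), $\rho_n\to0$. Also $A_n\le\bar x\sim1/\bar\theta=o(\sqrt n)$ and $B_n=o(\sqrt n)$. For the lower bound we prove the stronger estimate
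$$\mathsf EW_n\ge(1-o(1))\Big(B_n+\frac\xi4\ln n\Big).\tag{26}$$

If $\rho_n>(\ln n)^2/\sqrt n$, then (24) and $\bar\theta=O(1/d)$ show that $B_n$ has order at least $(\ln n)^{3/2}$. So (26) holds along such $n$.

For the other $n$, apply (19) with $x=K$ and $y=\bar x$. By (17) and (24), this gives $H(K,\bar x]\ge(\frac12-o(1))\ln n$. In (25) we have $U\ge\xi-o(1)$ and $g\ge\frac12$. Thus $A_n\ge(\frac\xi4-o(1))\ln n$, and (26) follows. ∎

*Proof of Theorem 8.* Let $\tau$ be the first contact point in $[K,\infty)$, with $\tau=\infty$ if there is none. By Lemma 4,
$$U(x)=U(K)=\xi+o(1)\quad\text{for all finite }x\in[K,\tau].\tag{27}$$
If $\tau$ is finite, then $\tau<\bar x$ and $r(\tau)\le2\xi/\tau$. Substituting this and $\bar G(\tau)=\bar F(\tau)$ into (21) gives
$$q(\tau)\le11\sigma/\sqrt n.\tag{28}$$
The proof has five steps.

**Step 1: a late first contact.** Suppose that $\tau\ge\epsilon d$ for a fixed $\epsilon>0$. We show that the conclusions of Statement 1 hold.

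By (24), we may decrease $\epsilon$ so that also $\bar x\ge\epsilon d$. Then $r(\bar x)\le r(\epsilon d)=O(1/d)$ by (27). Hence $\bar\theta\asymp1/d$ and $\bar x\asymp d$. It follows that $U(\bar x)\asymp1$, $\rho_n\asymp1/d$ and $B_n=O(1)$.

Split the integral in (25) at $y=d/\ln n$. On $[K,y]$ the integrand is $\xi/2+o(1)$, and $H(K,y]\le(\frac12+o(1))\ln n$ by (20). On $(y,\bar x]$ the integrand is bounded, and $H(y,\bar x]=O(\ln\ln n)$. Together with (26), this gives $\mathsf EW_n\sim\frac\xi4\ln n$.

Under the hypothesis of Statement 1, $q(v)\ge\epsilon'/(v\sqrt{\ln v})$ for some $\epsilon'>0$ and all large $v$. A finite $\tau$ satisfies $\tau<\bar x\le\sqrt n$, so (28) gives $\tau\ge\epsilon d$. This proves Statement 1.

**Step 2: reduction of Statement 2.** Write $b=b_n$ and choose $\alpha'\in(1,\alpha)$. For large $v$ we have $\bar F(2v)\le2^{-\alpha'}\bar F(v)$. Iterating this inequality gives constants $C,\delta>0$ such that
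$$q(y)\le C(y/x)^{-\delta}q(x)\quad\text{for all large }x\text{ and all }y\ge x.\tag{29}$$
By (8), (28) and (29), we have $\tau\ge\epsilon b$ for some fixed $\epsilon\in(0,1)$.

Passing to subsequences, we may assume that $b/d$ either is bounded away from zero or tends to zero. In the first case Step 1 applies. Since
$$n\bar F(b)=\frac{\sigma\sqrt n}{b\sqrt{2\ln b}}=O(1),$$
(9) holds in that case. From now on let $b=o(d)$. This is automatic if $\alpha>2$, since we may then take $\alpha'>2$. We have $b\bar\theta\to0$ and $\bar x/b\to\infty$.

**Step 3: requests of order $b$.** Fix $T>1$. We claim that $p(x)\sim U(x)$ uniformly on $[K,Tb]$. Let $x'$ be the largest support point in $[K,x]$, or $K$ if there is none. Then $p(x')\sim U(x')$, and $r(x)\sim r(x')$ by (19). The claim follows from
$$p(x)\le U(x)\le(x/x')U(x')\sim xr(x')\sim p(x).$$

In the rest of this step, estimates involving $s$ and $t$ are uniform for $s\le t$ in a compact subset of $(0,\infty)$. By (27) and the monotonicity of $U(v)/v$, we have $U(sb)\asymp1$. Thus $r(sb)\asymp1/b$, and (8) gives
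$$\theta(sb)\sim\frac1{nb\bar F(b)},\qquad H(dx)=(1+o(1))\frac xb\,\frac{dG(x)}{\bar F(b)}\ \text{ on }[sb,tb].\tag{30}$$
By the claim, (19) and (20),
$$H(sb,tb]=\ln\frac ts-\ln\frac{U(tb)}{U(sb)}+o(1).\tag{31}$$

Put $\Gamma(s)=\bar G(sb)/\bar F(b)$. By (30) and integration by parts,
$$\Gamma(s)-\Gamma(t)=(1+o(1))\Big(\frac{H(sb,tb]}t+\int_s^t\frac{H(sb,ub]}{u^2}\,du\Big).$$
Substituting (31) yields
$$\Gamma(s)-\Gamma(t)\le\frac1s-\frac1t+o(1).\tag{32}$$
If $[sb,tb)$ contains no contact point, then $U$ is constant on $[sb,tb]$ and (32) holds with equality.

We also need a bound beyond $Tb$. On the support, $r(x)\ge\xi/(2x)$, so $\theta(x)\le2\sqrt{2\ln x}/(\sigma\sqrt n)$. Since $\bar G\le\bar F$, the interval $(y,2y]$ has $H$-measure $O(q(y)/q(b))$ for $y\ge b$. Summing over $y=2^jTb$ and using (29), we get
$$H(Tb,\bar x]\le C'T^{-\delta},\tag{33}$$
where $C'$ does not depend on $T$ or $n$.

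**Step 4: the constant.** Put $s_*=\alpha^{1/(\alpha-1)}$ if $\alpha<\infty$, and $s_*=1$ if $\alpha=\infty$. We claim that
$$U(s_*b)\to\xi,\qquad H(s_*b,\bar x]\to\frac1{\alpha-1},\tag{34}$$
where the last limit is zero if $\alpha=\infty$.

First let $\alpha<\infty$. Then $\bar F(sb)/\bar F(b)\to s^{-\alpha}$ uniformly on compact subsets of $(0,\infty)$, by monotonicity. The function $k(s)=s^{-\alpha}-1/s$ decreases strictly on $(0,s_*]$. On $[s_*,\infty)$ it is increasing and negative.

Suppose that $\tau/b\to s<s_*$ along a subsequence. Then $s\ge\epsilon$ and $\Gamma(\tau/b)\to s^{-\alpha}$. Since $\Gamma(s_*)\le s_*^{-\alpha}+o(1)$, inequality (32) gives $k(s)\le k(s_*)$, which is false. Hence $\liminf\tau/b\ge s_*$. The first part of (34) now follows from (27) and the monotonicity of $U(v)/v$.

Fix $s\ge s_*$, and choose $T>s$ with $-1/T\ge k(s)$. Let $tb$ be the first contact point in $[sb,Tb]$, with $t=T$ if there is none. If there is a contact point, then
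$$\Gamma(t)-1/t=k(t)+o(1)\ge k(s)+o(1).$$
If there is none, then $\Gamma(t)-1/t\ge-1/T\ge k(s)$. In both cases, equality in (32) gives $\Gamma(s)\ge s^{-\alpha}-o(1)$. The reverse inequality follows from $\bar G\le\bar F$. Thus $\Gamma(s)\to s^{-\alpha}$ for every $s\ge s_*$. By (30) and (33),
$$H(s_*b,\bar x]\to\int_{s_*}^\infty\alpha u^{-\alpha}\,du=\frac1{\alpha-1}.$$

Next let $\alpha=\infty$. If $\tau/b\to s\in[\epsilon,1)$ along a subsequence, then $q(\tau)/q(b)\to\infty$, contrary to (28). So $U(b)\to\xi$ as before. For $1<s<T$, inequality (20) gives $H(b,sb]\le\ln s+o(1)$, and (30) gives
$$H(sb,Tb]\le(1+o(1))\,T\,\bar F(sb)/\bar F(b)\to0.$$
Use (33), and let $s\downarrow1$ and $T\to\infty$. This completes the proof of (34).

**Step 5: the waste.** Apply (19) to $[s_*b,\bar x]$. Its right side is bounded, so $\theta(s_*b)\sim\bar\theta$. Hence $\int_{s_*b}^{\bar x}\theta(t)\,dt\to1$ by (24). Step 3 and (34) give $r(s_*b)\sim\xi/(s_*b)$. Using (24) and (30), we obtain
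$$\rho_n\sim e\,r(\bar x)\sim e^{-1/(\alpha-1)}\frac{\xi}{s_*b}=\frac{\kappa_\alpha\xi}b,\qquad B_n\sim\frac{\rho_n}{\bar\theta}\sim\kappa_\alpha\,\xi\,n\bar F(b).$$

It remains to bound $A_n$ from above. Split the integral in (25) at $\epsilon b$ and at $Tb$.

- On $[K,\epsilon b]$ the integrand is $\xi/2+o(1)$. By (20) and $b\le\sqrt n$, this part is at most $(\frac\xi4+o(1))\ln n$.
- On $(\epsilon b,Tb]$ both the integrand and the $H$-measure are bounded, for fixed $T$.
- On $(Tb,\bar x]$ the integrand is $O(U(\bar x))=O(B_n)$ by (24). By (33), this part is $O(T^{-\delta}B_n)$.

Letting $n\to\infty$ and then $T\to\infty$ gives $A_n\le(\frac\xi4+o(1))\ln n+o(B_n)$. Together with (26), this proves (9). ∎
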